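# A spectral dichotomy for Nyström approximation matrices of indefinite kernels

Claude

*Autonomous unpublished manuscript*

**Highlights**

- For absolutely summable spectra, finitely many negative eigenvalues leave the Nyström error asymptotically that of a nonnegative definite kernel.
- Every such spectrum with infinitely many eigenvalues of each sign belongs to a kernel on which the method fails.
- When $m/n\to0$, the failure both creates spurious eigenvalues and removes true ones.

**Abstract.** Chang, Bai, Huang and Hwang proved that the eigenvalues and eigenvectors of an $n\times n$ kernel matrix are consistently approximated by the Nyström method with $m$ random columns, for nonnegative definite kernels of trace type. We determine how far the sign condition can be relaxed. The untruncated Nyström method is consistent for every kernel with a given absolutely summable spectrum if and only if all but finitely many eigenvalues have the same sign. For every other such spectrum we construct a continuous kernel on $[0,1]$, with uniformly bounded eigenfunctions, that behaves as follows when $m\to\infty$ and $m/n\to0$. At least $m/8$ Nyström eigenvalues diverge at a prescribed speed, every positive Nyström eigenvalue stays below a prescribed $\varepsilon$, and the leading Nyström eigenvectors are nearly orthogonal to the true ones. Failure also occurs for $1/(1+xy)$ with uniform data on $[0,L]$, where the threshold is $L=e$ if $n\ge2m$ and $\log n=o(\sqrt m)$.

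*AMS subject classifications:* 60F99, 62H30, 65F55.

*Keywords:* Nyström approximation; Indefinite kernel; Spectrum decomposition; Spurious eigenvalue.

## 1. Introduction

The Nyström method [12] makes kernel algorithms affordable by rebuilding a large Gram matrix from a few of its columns. Its formula needs only symmetry, and it is often applied to similarity measures that are not nonnegative definite [5,9,10]. This article asks when its asymptotic justification survives.

Let $X_1,X_2,\dots$ be i.i.d. with continuous distribution $F$ on a Euclidean set $\mathcal X$, and let $K$ be a continuous symmetric kernel. We call $X_1,\dots,X_m$ the landmarks. Put $\boldsymbol M_n=n^{-1}[K(X_i,X_j)]_{i,j=1}^n$ and partition it after the first $m$ rows and columns. The Nyström matrix and its error are

$$
\widehat{\boldsymbol M}_n^{(m)}=\begin{bmatrix}\boldsymbol M_{11}\\ \boldsymbol M_{21}\end{bmatrix}\boldsymbol M_{11}^{+}\begin{bmatrix}\boldsymbol M_{11}&\boldsymbol M_{12}\end{bmatrix},\qquad \boldsymbol R(K)=\boldsymbol M_n-\widehat{\boldsymbol M}_n^{(m)},\tag{1}
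$$

where $^+$ is the Moore–Penrose inverse. The eigenpairs of $\boldsymbol M_n$ and $\widehat{\boldsymbol M}_n^{(m)}$, in decreasing order of eigenvalues, are $(\lambda_{nk},\boldsymbol u_{nk})$ and $(\widehat\lambda_{nk},\widehat{\boldsymbol u}_{nk})$. Eigenvectors have unit length and are compared up to sign. The kernel has a spectrum decomposition

$$
K(x,y)=\sum_{k=1}^\infty\lambda_k\eta_k(x)\eta_k(y),\qquad \lambda_k\ne0,\qquad\sum_{k=1}^\infty|\lambda_k|<\infty,\tag{2}
$$

with $\{\eta_k\}$ orthonormal in $L_2(F)$.

For distinct positive $\lambda_k$ and under moment conditions, Chang, Bai, Huang and Hwang [3] proved that $\sum_k(\lambda_{nk}-\widehat\lambda_{nk})^2$ and $\|\widehat{\boldsymbol u}_{nk}-\boldsymbol u_{nk}\|_2$, for fixed $k$, tend to zero in probability. They remark that the method is not intended for other kernels and point to a Wishart example. Wishart matrices are nonnegative definite, however, so that example does not test the sign condition.

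Later work points in both directions. Oglic and Gärtner [9] derived (1) as a projection in a Kreĭn space. Gisbrecht and Schleif [5] gave a convergence argument for all continuous symmetric kernels. The operator shown there to converge is a cell average of $K$, and our examples show that the conclusion does not pass to (1) with i.i.d. landmarks. On the negative side, instability caused by a nearly singular $\boldsymbol M_{11}$ is documented in [2,10].

The closest earlier counterexample is that of Nakatsukasa and Park [8]. They make the error for a $2\times2$ matrix arbitrarily large by choosing a nearly neutral sketching vector. Modified approximations are developed in [4,8,10]. These finite-matrix results do not decide whether a fixed kernel can defeat random landmarks for all large $m$, or for which spectra. Our aims are

(i) to extend the conclusions of [3] to kernels with finitely many eigenvalues of one sign; and

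(ii) to show that no other spectrum allows such an extension.

Part (ii) is the main contribution. It uses the neutral directions of [8], arranged so that random sampling finds them with probability tending to one. The spurious eigenvalues resemble spectral pollution in Galerkin methods [7], but here the true eigenvalues disappear as well.

Section 2 states the results, Section 3 proves them, and Section 4 gives two examples. A list of notation follows.

## 2. Main results

**General assumptions.** The kernel is continuous and symmetric, and (2) holds, with absolute convergence, for all $x,y$ in a set of $F$-measure one. We write

$$
|K|(x,y)=\sum_k|\lambda_k|\eta_k(x)\eta_k(y).
$$

The positive eigenvalues are $\mu_1\ge\mu_2\ge\cdots$, with eigenfunctions $\eta_1^+,\eta_2^+,\dots$. For a function $f$, put $f(\boldsymbol X_n)=(f(X_1),\dots,f(X_n))^T$.

**Theorem 1.** *Suppose that only finitely many $\lambda_k$ are negative. There are functions $\theta_m\ge0$ of the landmarks, with $\theta_m\to0$ almost surely, such that on $\{\theta_m<1/2\}$, for every $n>m$,*

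$$
\boldsymbol R(|K|)\preceq\boldsymbol R(K)\preceq(1-2\theta_m)^{-1}\boldsymbol R(|K|).\tag{3}
$$

*As $n>m\to\infty$, we have $\sum_{k=1}^n|\lambda_{nk}-\widehat\lambda_{nk}|\to0$ in probability. For fixed $k$ with $\mu_k$ simple,*

$$
\|\widehat{\boldsymbol u}_{nk}-\boldsymbol u_{nk}\|_2=O_p(\|\boldsymbol R(|K|)\|_2)=o_p(1).
$$

**Remark 1.** By (3), a bound in probability for $\boldsymbol R(|K|)$ in any unitarily invariant norm holds for $\boldsymbol R(K)$ up to a factor $1+o_p(1)$. If $|K|(x,x)\le\kappa$, the proof also gives

$$
E\theta_m\le\frac\kappa m\sum_{\lambda_k<0}|\lambda_k|^{-1}.
$$

So it is the *small* negative eigenvalues that weaken this guarantee.

**Theorem 2.** *Let $\{\lambda_k\}$ be an absolutely summable sequence of nonzero numbers with infinitely many terms of each sign, scaled so that its positive terms sum to one. Let $0<\varepsilon\le1$, and let $\{a_m\}$ be any positive sequence.*

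*There is a kernel on $[0,1]$ that satisfies the general assumptions for the uniform distribution, has exactly the eigenvalues $\{\lambda_k\}$, and has $\sup_{k,x}|\eta_k(x)|\le29/\varepsilon$. For this kernel $\boldsymbol M_{11}$ is almost surely invertible. As $m\to\infty$ and $m/n\to0$, the following hold with probability tending to one.*

*(a) At least $m/8$ eigenvalues of $\widehat{\boldsymbol M}_n^{(m)}$ are at most $-a_m$.*

*(b) Every eigenvalue of $\widehat{\boldsymbol M}_n^{(m)}$ is at most $\varepsilon$.*

*(c) Every unit vector $\boldsymbol u$ with $\boldsymbol u^T\widehat{\boldsymbol M}_n^{(m)}\boldsymbol u\ge-1/\varepsilon$ satisfies*

$$
n^{-1/2}|\boldsymbol u^T\eta_j^+(\boldsymbol X_n)|\le\varepsilon\quad\text{for all }j\le m/6.
$$

*In contrast, $\lambda_{nk}\to\mu_k$ in probability for each fixed $k$. If $\mu_k$ is simple, then $|\widehat{\boldsymbol u}_{nk}^T\boldsymbol u_{nk}|\le\varepsilon+o_p(1)$.*

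**Corollary 1.** *For an absolutely summable sequence $\{\lambda_k\}$ of nonzero numbers, the following are equivalent.*

*(i) All but finitely many $\lambda_k$ have the same sign.*

*(ii) For every $K$ and $F$ satisfying the general assumptions with this spectrum, $\sum_k(\lambda_{nk}-\widehat\lambda_{nk})^2\to0$ in probability whenever $n>m\to\infty$.*

**Remark 2.** Theorem 2 allows distinct eigenvalues, arbitrarily fast decay and an arbitrarily small negative part. Its eigenfunctions are uniformly bounded, so moment conditions on them cannot help. By (b), discarding the spurious eigenpairs does not help either. In particular, clipping the negative eigenvalues of $\widehat{\boldsymbol M}_n^{(m)}$, a common correction [5], leaves a matrix of spectral norm at most $\varepsilon$.

**Remark 3.** Part (b) needs $m/n$ to be small, because interlacing with $\boldsymbol M_{11}$ gives $\widehat\lambda_{n1}\ge(m/n)(\mu_1+o_p(1))$. The kernel does not depend on $m$ or $n$, but it does depend on $\varepsilon$. We do not decide whether a single kernel can have $\widehat\lambda_{n1}\to0$. The results concern (1), and not variants that truncate or shift $\boldsymbol M_{11}$.

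## 3. Technical lemmas

Lemma 1 treats the full matrix and is used for both theorems. Lemma 2 gives Theorem 1. Lemmas 3 and 4, which follow the construction of the kernel, give Theorem 2.

We use the following form of the Davis–Kahan theorem [13]. If the $k$th eigenvalue of a symmetric matrix $\boldsymbol A$ is at distance at least $\gamma$ from the others, then the $k$th unit eigenvectors of $\boldsymbol A$ and of a symmetric $\boldsymbol A'$ differ, up to sign, by at most $2^{3/2}\|\boldsymbol A-\boldsymbol A'\|_2/\gamma$.

The first lemma is known in substance [3,6].

**Lemma 1.** *If $K$ has infinitely many positive eigenvalues, then $\lambda_{nk}\to\mu_k$ in probability for fixed $k$. If $\mu_k$ is simple, then $\|\boldsymbol u_{nk}-n^{-1/2}\eta_k^+(\boldsymbol X_n)\|_2\to0$ in probability.*

**Proof.** Fix $s$. Put $\boldsymbol V=n^{-1/2}(\eta_1(\boldsymbol X_n),\dots,\eta_s(\boldsymbol X_n))$ and $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_s)$. Then

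$$
E\|\boldsymbol M_n-\boldsymbol V\boldsymbol\Lambda\boldsymbol V^T\|_2\le\sum_{l>s}|\lambda_l|.
$$

Since $\boldsymbol V^T\boldsymbol V\to\boldsymbol I_s$ almost surely, the matrix $\boldsymbol W=\boldsymbol V(\boldsymbol V^T\boldsymbol V)^{-1/2}$ has orthonormal columns and $\|\boldsymbol W-\boldsymbol V\|_2\to0$. Compare $\boldsymbol M_n$ with $\boldsymbol W\boldsymbol\Lambda\boldsymbol W^T$ by the Weyl and Davis–Kahan inequalities. Let $n\to\infty$ and then $s\to\infty$. □

Let $e_k$ be the standard basis of $\ell_2$, and put

$$
\phi(x)=\sum_k|\lambda_k|^{1/2}\eta_k(x)e_k.
$$

Let $\Pi$ project onto the coordinates with $\lambda_k<0$, and let $J=I-2\Pi$. Then $K(x,y)=\langle\phi(x),J\phi(y)\rangle$. Let $P$ be the orthogonal projection onto $S=\operatorname{span}\{\phi(X_1),\dots,\phi(X_m)\}$. Put $Q=I-P$ and $\theta_m=\|Q\Pi Q\|$. The next lemma is a computation of a classical kind in indefinite inner product spaces [1].

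**Lemma 2.** *If $\theta_m<1/2$, then (3) holds.*

**Proof.** Write $J$ in blocks with respect to $S\oplus S^\perp$. On $S^\perp$ we have $J_{22}=I-2Q\Pi Q$, so

$$
(1-2\theta_m)I\preceq J_{22}\preceq I.
$$

If $w\in S$ and $J_{11}w=0$, then $Jw\in S^\perp$ and $J_{22}Jw=Qw=0$. Hence $w=0$, and $J_{11}$ is invertible. Because $J^{-1}=J$, the block inversion formula gives $J_{22}-J_{21}J_{11}^{-1}J_{12}=J_{22}^{-1}$.

The map $\Phi$ with columns $\phi(X_1),\dots,\phi(X_m)$ has range $S$, so $\Phi(\Phi^*J\Phi)^+\Phi^*=J_{11}^{-1}P$. Therefore

$$
n\boldsymbol R(K)_{ij}=\langle\phi(X_i),(J-JJ_{11}^{-1}PJ)\phi(X_j)\rangle=\langle Q\phi(X_i),J_{22}^{-1}Q\phi(X_j)\rangle.
$$

With $J$ replaced by $I$, the same formula gives $n\boldsymbol R(|K|)_{ij}=\langle Q\phi(X_i),Q\phi(X_j)\rangle$. The bounds on $J_{22}$ now yield (3). □

**Proof of Theorem 1.** The vector $m^{-1}|\lambda_k|^{-1/2}\sum_{i\le m}\eta_k(X_i)\phi(X_i)$ lies in $S$. By the strong law in Hilbert space it converges to $e_k$, so $Qe_k\to0$ almost surely. If $|K|(x,x)\le\kappa$, its variance also gives $E\|Qe_k\|^2\le\kappa/(m|\lambda_k|)$. Since

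$$
\theta_m\le\sum_{\lambda_k<0}\|Qe_k\|^2
$$

and the sum is finite, we obtain $\theta_m\to0$ and the bound in Remark 1.

Lemma 2 gives (3). By dominated convergence,

$$
E\operatorname{tr}\boldsymbol R(|K|)=\frac{n-m}{n}\sum_k|\lambda_k|\,E\|Qe_k\|^2\to0.
$$

When $\boldsymbol R(K)\succeq0$, we have $\sum_k|\lambda_{nk}-\widehat\lambda_{nk}|=\operatorname{tr}\boldsymbol R(K)$. This proves the eigenvalue statement. The eigenvector statement follows from Lemma 1 and the Davis–Kahan inequality. □

We now construct the kernel of Theorem 2. The positive spectrum is placed on a short interval $I_2$, which is coupled very weakly to a long interval $I_1$. On $I_1\times I_1$ the kernel is much smaller still. The landmarks in $I_1$ outnumber those in $I_2$, so some combinations of their columns almost vanish at every landmark without vanishing elsewhere. Inverting $\boldsymbol M_{11}$ magnifies these combinations.

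Put $p=\varepsilon^2/400$ and

$$
I_1=[0,\tfrac12],\qquad I_2=[\tfrac12,\tfrac12+p],\qquad I_3=[\tfrac12+p,1].
$$

On an interval $[a,a+l]$, consider the functions $\sqrt{2/l}\,\sin(j\pi(x-a)/l)$, $j\ge1$, extended by zero. Call them $f_j$, $g_j$ and $\psi_j$ for $I_1$, $I_2$ and $I_3$, respectively. Together they are continuous and orthonormal on $[0,1]$.

The ratio $\sin(j\vartheta)/\sin\vartheta$ is a polynomial of degree $j-1$ in $\cos\vartheta$. So the first $N$ functions of each family, evaluated at $N$ distinct interior points of their interval, form a nonsingular matrix. In particular, there is $s_N>0$ such that, for $Y_1,\dots,Y_N$ i.i.d. uniform on $I_1$,

$$
P\{\sigma_{\min}([f_j(Y_i)]_{i,j\le N})\ge s_N\}\ge1-1/N.\tag{4}
$$

Define the nonincreasing sequence

$$
\rho_j=\frac{p}{48\,(17+1/\varepsilon+\max_{m\le6j}a_m)}.\tag{5}
$$

The negative terms of $\{\lambda_k\}$ tend to zero. We can therefore select among them $-\nu_1,-\nu_2,\dots$, leaving infinitely many others $-\nu_1',-\nu_2',\dots$, so that

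$$
\nu_j\le p\mu_j,\qquad \nu_{j+1}\le\min\Big\{\frac{\nu_j}{2},\ \frac{\rho_js_j^2\mu_j\nu_j}{16j}\Big\}.\tag{6}
$$

Set

$$
\delta_j=\rho_j\mu_j\nu_j,\qquad t_j=\mu_j-\nu_j+\delta_j,\qquad c_j=\sqrt{(\mu_j+\delta_j)(\nu_j-\delta_j)}.
$$

Then

$$
\delta_j\le\nu_j/2,\qquad \mu_j/2\le t_j\le\mu_j,\qquad \mu_j\nu_j/2\le c_j^2\le\mu_j\nu_j.\tag{7}
$$

Writing $(f\otimes g)(x,y)=f(x)g(y)$, define

$$
K=\sum_j\big\{-\delta_jf_j\otimes f_j+c_j(f_j\otimes g_j+g_j\otimes f_j)+t_jg_j\otimes g_j-\nu_j'\psi_j\otimes\psi_j\big\}.\tag{8}
$$

The series converges absolutely and uniformly. The matrix $\begin{bmatrix}-\delta_j&c_j\\c_j&t_j\end{bmatrix}$ has trace $\mu_j-\nu_j$ and determinant $-\mu_j\nu_j$, so its eigenvalues are $\mu_j$ and $-\nu_j$. Thus $K$ has the prescribed spectrum, and its eigenfunctions are bounded by $\sqrt{2/p}<29/\varepsilon$. Reading off the upper left entry of this matrix gives

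$$
\eta_j^+=\cos\omega_j\,g_j+\sin\omega_j\,f_j,\qquad\sin^2\omega_j=\frac{\nu_j-\delta_j}{\mu_j+\nu_j}\le p.\tag{9}
$$

After the landmarks are grouped by interval,

$$
n\boldsymbol M_{11}=\begin{bmatrix}-\boldsymbol D&\boldsymbol A&0\\ \boldsymbol A^T&\boldsymbol T&0\\0&0&-\boldsymbol D'\end{bmatrix},\tag{10}
$$

where $\boldsymbol D,\boldsymbol T,\boldsymbol D'$ are almost surely positive definite. Hence $\boldsymbol G=\boldsymbol D+\boldsymbol A\boldsymbol T^{-1}\boldsymbol A^T$ is positive definite, and $\boldsymbol M_{11}$ is invertible.

Let $N=\lfloor m/3\rfloor$. Let $\Omega$ be the event on which the following hold:

- the sample points are distinct and are not endpoints of the three intervals;
- at least $N$ landmarks lie in $I_1$, and the first $N$ of them satisfy the singular value bound in (4);
- at most $2pm$ landmarks, and at most $2pn$ sample points, lie in $I_2$.

By (4) and the law of large numbers, $P(\Omega)\to1$.

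For $\boldsymbol u\in\mathbb R^n$ write $\langle\boldsymbol u,f\rangle=n^{-1/2}\boldsymbol u^Tf(\boldsymbol X_n)$. Put $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$, and let $\|f\|$ be the $L_2[0,1]$ norm. Call $q=\sum_{j\le N}q_jg_j$ *admissible* if it vanishes at every landmark, and put $\rho(q)=\sum_{j\le N}\rho_jq_j^2$.

**Lemma 3.** *On $\Omega$, every unit vector $\boldsymbol u$ and every admissible $q$ satisfy*

$$
\boldsymbol u^T\widehat{\boldsymbol M}_n^{(m)}\boldsymbol u\le4\sum_j\mu_j\langle\boldsymbol u,g_j\rangle^2+52p+2\langle\boldsymbol u,q\rangle+12\rho(q).\tag{11}
$$

*Consequently, if $q\neq0$,*

$$
\boldsymbol u^T\widehat{\boldsymbol M}_n^{(m)}\boldsymbol u\le17-\frac{\langle\boldsymbol u,q\rangle^2}{12\rho(q)}.\tag{12}
$$

**Proof.** Put $\alpha_j=\langle\boldsymbol u,f_j\rangle$ and $\beta_j=\langle\boldsymbol u,g_j\rangle$. Then $\alpha_j^2\le4$, and $\beta_j^2\le\|g_j\|_n^2\le4$ on $\Omega$.

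We have $\boldsymbol u^T\widehat{\boldsymbol M}_n^{(m)}\boldsymbol u=\boldsymbol b^T(n\boldsymbol M_{11})^{-1}\boldsymbol b$, where $b_i=\langle\boldsymbol u,K(X_i,\cdot)\rangle$. The first two blocks $\boldsymbol b_1,\boldsymbol b_2$ of $\boldsymbol b$ are the values of

$$
\sum_j(c_j\beta_j-\delta_j\alpha_j)f_j\qquad\text{and}\qquad\sum_j(c_j\alpha_j+t_j\beta_j)g_j
$$

at the landmarks in $I_1$ and $I_2$, respectively.

The third block of (10) contributes a nonpositive amount. The first two contribute $\boldsymbol b_2^T\boldsymbol T^{-1}\boldsymbol b_2-\boldsymbol y^T\boldsymbol G^{-1}\boldsymbol y$, where $\boldsymbol y=\boldsymbol b_1-\boldsymbol A\boldsymbol T^{-1}\boldsymbol b_2$. For every $\boldsymbol v$ we have $-\boldsymbol y^T\boldsymbol G^{-1}\boldsymbol y\le2\boldsymbol y^T\boldsymbol v+\boldsymbol v^T\boldsymbol G\boldsymbol v$. Hence

$$
\boldsymbol u^T\widehat{\boldsymbol M}_n^{(m)}\boldsymbol u\le2\boldsymbol b_1^T\boldsymbol v+\boldsymbol v^T\boldsymbol D\boldsymbol v+(\boldsymbol b_2-\boldsymbol A^T\boldsymbol v)^T\boldsymbol T^{-1}(\boldsymbol b_2-\boldsymbol A^T\boldsymbol v).\tag{13}
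$$

Choose $\boldsymbol v$ supported on the first $N$ landmarks in $I_1$, so that $z_j:=\sum_iv_if_j(X_i)$ equals $q_j/c_j$ for $j\le N$. By the definition of $\Omega$ and (7),

$$
\|\boldsymbol v\|_2^2\le\frac{2\|q\|^2}{s_N^2\mu_N\nu_N}.
$$

Also $z_j^2\le4N\|\boldsymbol v\|_2^2$ for every $j$. Thus (6) gives

$$
\zeta:=\sum_{j>N}\nu_jz_j^2\le\frac{16N\nu_{N+1}}{s_N^2\mu_N\nu_N}\|q\|^2\le\rho_N\|q\|^2\le\rho(q).\tag{14}
$$

We now bound the three terms of (13). By (7),

$$
\boldsymbol v^T\boldsymbol D\boldsymbol v=\sum_j\delta_jz_j^2\le2\rho(q)+\zeta/2,
$$

and

$$
\begin{aligned}
2\boldsymbol b_1^T\boldsymbol v&=2\langle\boldsymbol u,q\rangle+2\sum_{j>N}c_j\beta_jz_j-2\sum_j\delta_j\alpha_jz_j\\
&\le2\langle\boldsymbol u,q\rangle+\sum_j\mu_j\beta_j^2+\zeta+\frac12\sum_j\nu_j\alpha_j^2+\boldsymbol v^T\boldsymbol D\boldsymbol v.
\end{aligned}
$$

The vector $\boldsymbol A^T\boldsymbol v$ lists the values of $q+\sum_{j>N}c_jz_jg_j$ at the landmarks in $I_2$, where $q$ vanishes. So $\boldsymbol b_2-\boldsymbol A^T\boldsymbol v$ lists the values of $\sum_j\gamma_jg_j$, with

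$$
\gamma_j=c_j\alpha_j+t_j\beta_j-c_jz_j\mathbf 1_{\{j>N\}}.
$$

Let $B:\ell_2\to\mathbb R^{m_2}$ have entries $\sqrt{t_j}\,g_j(X_i)$, where $i$ runs over the $m_2$ landmarks in $I_2$. Then $\boldsymbol T=BB^*$, and $B^*\boldsymbol T^{-1}B$ is an orthogonal projection. Since $c_j^2/t_j\le2\nu_j$, the last term of (13) is at most

$$
\sum_j\gamma_j^2/t_j\le6\sum_j\nu_j\alpha_j^2+3\sum_j\mu_j\beta_j^2+6\zeta.
$$

Adding the three estimates bounds (13) by

$$
2\langle\boldsymbol u,q\rangle+4\sum_j\mu_j\beta_j^2+\frac{13}2\sum_j\nu_j\alpha_j^2+4\rho(q)+8\zeta.
$$

Now (14) and $\sum_j\nu_j\le2p$ give (11). The first two terms on the right of (11) total at most $17$. Replacing $q$ by $sq$ and minimizing over real $s$ gives (12). □

To lose the true eigenvalues we need admissible functions close to $g_j$. The following dimension count supplies them for every configuration of landmarks.

**Lemma 4.** *For any $\vartheta_1,\dots,\vartheta_r\in[0,\pi]$ and any integer $d\ge0$, there is a real cosine polynomial $h$ of degree at most $d$ that vanishes at these points and satisfies*

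$$
\frac1\pi\int_0^\pi(1-h)^2\,d\vartheta\le\frac{2r}{d+1},\qquad\sup(1-h)^2\le4r.
$$

**Proof.** Work in the complex span of $1,e^{i\vartheta},\dots,e^{id\vartheta}$ in $L_2(d\vartheta/2\pi)$. The subspace $W$ of functions vanishing at all $\pm\vartheta_j$ has codimension at most $2r$. Hence

$$
\sum_{l=0}^d\operatorname{dist}^2(e^{il\vartheta},W)\le2r.
$$

Take the first $l$ whose term is at most $2r/(d+1)$, and let $w$ be the projection of $e^{il\vartheta}$ onto $W$. Let $h$ be the even part of the real part of $e^{-il\vartheta}w$. Taking these parts preserves the zeros $\pm\vartheta_j$ and does not increase the distance from $1$. This proves the first bound. The second follows by applying the Cauchy–Schwarz inequality to the $2d+1$ Fourier coefficients of $1-h$. □

**Proof of Theorem 2.** Work on $\Omega$ and put $d=\lfloor m/6\rfloor$. Then $2d\le N$ and $d+1>m/6$.

*Part (a).* The admissible functions in $\operatorname{span}\{g_{d+1},\dots,g_N\}$ form a space determined by the landmarks. Its dimension is $l\ge N-d-2pm$, which is at least $m/7$ for large $m$. Let $\boldsymbol q(x)\in\mathbb R^l$ list an orthonormal basis of this space, chosen as a function of the landmarks. Then $\|\boldsymbol q(x)\|_2^2\le\sum_{j\le N}g_j(x)^2\le2N/p$. Put

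$$
\boldsymbol\Gamma=\frac1{n-m}\sum_{i>m}\boldsymbol q(X_i)\boldsymbol q(X_i)^T.
$$

Conditionally on the landmarks, $\boldsymbol\Gamma$ has mean $\boldsymbol I_l$, and

$$
E\|\boldsymbol\Gamma-\boldsymbol I_l\|_F^2\le\frac{2Nl}{p(n-m)}=o(m).
$$

So only $o_p(m)$ eigenvalues of $\boldsymbol\Gamma$ are below $1/2$. With probability tending to one, there is therefore a subspace of dimension at least $m/8$ on which $\|q\|_n^2\ge\|q\|^2/4$.

For $q$ in this subspace with $\|q\|_n=1$, take $\boldsymbol u=n^{-1/2}q(\boldsymbol X_n)$. Then $\langle\boldsymbol u,q\rangle=1$ and $\rho(q)\le4\rho_{d+1}$. By (12) and (5),

$$
\boldsymbol u^T\widehat{\boldsymbol M}_n^{(m)}\boldsymbol u\le17-\frac1{48\rho_{d+1}}\le-a_m.
$$

These vectors $\boldsymbol u$ fill the unit sphere of a space of dimension at least $m/8$. The Courant–Fischer theorem gives (a).

*Part (c).* Apply Lemma 4 to the landmarks in $I_2$, in the coordinate $\vartheta=\pi(x-\frac12)/p$. The function $\chi=(1-h)^2\mathbf 1_{I_2}$ depends only on the landmarks and satisfies

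$$
\int_0^1\chi\le24p^2,\qquad0\le\chi\le m.
$$

The landmarks contribute at most $m/n$ to $n^{-1}\sum_i\chi(X_i)$. The contribution of the other points has conditional mean at most $24p^2$ and conditional variance at most $24p^2m/n$. Hence $n^{-1}\sum_i\chi(X_i)\le25p^2$ with probability tending to one. Since $g_j^2\le2/p$, it follows that, for all $j$ simultaneously,

$$
\|g_j(1-h)\|_n^2\le50p,\qquad\|g_jh\|\le1+\sqrt{48p}\le2.
$$

For $j\le d$, the function $g_jh$ is a sine polynomial of degree at most $2d$, so it is admissible. Suppose $\boldsymbol u^T\widehat{\boldsymbol M}_n^{(m)}\boldsymbol u\ge-1/\varepsilon$. Then (12) and (5) give

$$
\langle\boldsymbol u,g_jh\rangle^2\le48\rho_1(17+1/\varepsilon)\le p.
$$

Therefore

$$
|\langle\boldsymbol u,g_j\rangle|\le\sqrt p+\sqrt{50p}\le9\sqrt p,\qquad j\le d.\tag{15}
$$

By (9), $|\langle\boldsymbol u,\eta_j^+\rangle|\le11\sqrt p\le\varepsilon$. This proves (c).

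*Part (b).* For the same vectors $\boldsymbol u$, use (15) in (11) with $q=0$. For large $m$,

$$
\boldsymbol u^T\widehat{\boldsymbol M}_n^{(m)}\boldsymbol u\le324p+16\sum_{j>d}\mu_j+52p\le400p\le\varepsilon.
$$

Every other unit vector gives a negative value, so (b) holds.

Finally, $\widehat{\boldsymbol M}_n^{(m)}$ has rank at most $m$. Thus $\widehat\lambda_{nk}\ge0$ for $k\le n-m$, and (c) applies to $\widehat{\boldsymbol u}_{nk}$. The remaining assertions follow from Lemma 1. □

**Proof of Corollary 1.** If (i) holds, apply Theorem 1 to $K$ or $-K$. Otherwise rescale the spectrum and apply Theorem 2 with $a_m=m$ and $n=m^2$. The eigenvalues of $\boldsymbol M_n$ are bounded by $\sup|K|$, so part (a) contradicts (ii). □

## 4. Examples

**Example 1.** The Brownian kernel $x\wedge y$ on $[0,1]$, with uniform data, is studied in [3]. The related kernel $-|x-y|=2(x\wedge y)-x-y$ is nonnegative definite on functions of mean zero and has exactly one negative eigenvalue. Removing that term and applying Mercer's theorem verifies the general assumptions. By Theorem 1 the Nyström method is consistent, although the negative eigenvalue is the largest in modulus (the kernel is pointwise nonpositive).

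Now take the Brownian eigenvalues and adjoin $-10^{-100}2^{-2^j}$, $j\ge1$. By Theorem 2, some continuous kernel with this spectrum has all its positive Nyström eigenvalues below $\mu_1/1000$, with probability tending to one as $m\to\infty$ and $m/n\to0$.

**Example 2.** Failure does not require a specially designed kernel. Let $K(x,y)=1/(1+xy)$ with uniform data on $[0,L]$. In the variables $-\log x$ and $-\log y$, this is the logistic function of their sum.

Smoothness implies that $\lambda_k$ decays faster than any power. The bound $\sup|\eta_k'|\le C/|\lambda_k|$ gives $\sup|\eta_k|\le C'|\lambda_k|^{-1/3}$. So the general assumptions hold, with $|K|$ bounded. The following result is an analogue of Runge's phenomenon [11].

**Proposition 1.** *Let $m\to\infty$ with $n\ge2m$ and $\log n=o(\sqrt m)$. Then*

$$
\frac{\log\|\boldsymbol R(K)\|_2-2m\log(L/e)}{2\sqrt m}\ \xrightarrow{\ d\ }\ N(0,1),
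$$

*and the same holds in the Frobenius norm. Thus the error tends to zero exponentially in probability if $L<e$, and to infinity exponentially if $L>e$. If $L=e$, then $P\{\|\boldsymbol R(K)\|_2<c\}\to1/2$ for every $c>0$.*

**Proof.** The identity behind Cauchy's determinant is

$$
K(x,y)-\frac{K(x,z)K(z,y)}{K(z,z)}=-K(x,y)\,\frac{x-z}{1+xz}\,\frac{y-z}{1+yz}.
$$

Eliminating the landmarks one at a time shows that $\boldsymbol M_{11}$ is almost surely invertible and that

$$
n\boldsymbol R(K)_{ij}=(-1)^mK(X_i,X_j)H(X_i)H(X_j),\qquad H(x)=\prod_{l\le m}\frac{x-X_l}{1+xX_l}.
$$

Since $(1+L^2)^{-1}\le K\le1$,

$$
\frac{\max_{i>m}H(X_i)^2}{n(1+L^2)}\le\|\boldsymbol R(K)\|_2\le\|\boldsymbol R(K)\|_F\le\max_{i>m}H(X_i)^2.\tag{16}
$$

Write $\log|H(x)|=\sum_{l\le m}\log X_l+\Xi(x)$, where

$$
\Xi(x)=\sum_{l\le m}\xi_x(X_l),\qquad\xi_x(z)=\log|1-x/z|-\log(1+xz).
$$

Let $X$ be uniform on $[0,L]$. The constants below depend only on $L$. Direct integration gives

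$$
E\log|1-x/X|=L^{-1}\{x\log x+(L-x)\log(L-x)-L\log L\}\le0.
$$

Hence $E\xi_x(X)\le-E\log(1+xX)\le-c_0x$ for some $c_0>0$.

For $z\ge2x$ we have $|\xi_x(z)|\le(2+L^2)x/z$. For $z=sx$ with $s<2$, we have $|\xi_x(z)|\le|\log|1-1/s||+\log(1+L^2)$. Integrating over these two ranges yields

$$
E|\xi_x(X)|\le Cx\log(eL/x),\qquad E\{\xi_x(X)^2e^{|\xi_x(X)|/4}\}\le Cx.
$$

By the inequality $e^y\le1+y+y^2e^{|y|}$, there is $t\in(0,1/4]$ such that

$$
Ee^{t\xi_x(X)}\le1-c_0tx+Ct^2x\le1\quad\text{for all }x\in[0,L].
$$

Thus $E\sum_{i>m}e^{t\Xi(X_i)}\le n$, and $\max_{i>m}\Xi(X_i)\le t^{-1}\log n+O_p(1)$.

For a lower bound, let $X_*=\min_{m<i\le2m}X_i$. It is independent of the landmarks and has mean $L/(m+1)$. Concavity of $x\log(eL/x)$ gives $E|\Xi(X_*)|=O(\log m)$. By (16), the logarithm of either norm therefore equals

$$
2\sum_{l\le m}\log X_l+O_p(\log n).
$$

Since $\log X$ has mean $\log(L/e)$ and variance one, the central limit theorem completes the proof. □

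## Notation

- $\boldsymbol M_n$, $\widehat{\boldsymbol M}_n^{(m)}$, $\boldsymbol R(K)$: the scaled Gram matrix, its Nyström approximation, and their difference.
- $|K|$: the kernel obtained by replacing each $\lambda_k$ by $|\lambda_k|$.
- $\mu_j$, $\eta_j^+$: the positive eigenvalues and their eigenfunctions.
- $-\nu_j$, $-\nu_j'$: the negative eigenvalues of (8) that are coupled to the positive ones, and the remaining ones.
- $\|\cdot\|_2$, $\|\cdot\|_F$: the Euclidean or spectral norm, and the Frobenius norm.
- $\|f\|$, $\|f\|_n$: the population and empirical $L_2$ norms.
- $\preceq$: the nonnegative definite order.
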